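\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dyad}{2^{\mathbb{Z}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=\rm(\roman*)}

\title{The Distortion of the Observable Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The observable Wasserstein distance $\theta_p$ compares two probability measures on a metric space through their pushforwards under real-valued 1-Lipschitz functions. For $p=1$ it equals the Wasserstein distance $w_p$. For $1<p<\infty$, we describe how the best constant $L$ in $w_p\le L\theta_p$ depends on the geometry of the space, a problem posed by Lopes dos Santos, Mauri, Mio and Needham. We first show that, on every Polish space, $\theta_p$ lies between the weak and the strong real interpolants of $w_1$ and $w_\infty$. It follows that, on any space of finite aspect ratio, $L$ is given by an explicit inequality for closed polygons, up to a factor logarithmic in the aspect ratio. Some logarithmic loss is unavoidable. A connected metric space has $L<\infty$ if and only if it is bi-Lipschitz equivalent to a real tree with finitely many ends. For a real tree with $m$ ends, $L$ is of order $m^{1/p}$, with constants depending only on $p$. We also obtain a parallel classification of connected unweighted graphs, a universal bound for ultrametric spaces, and a less explicit necessary and sufficient condition that holds for arbitrary metric spaces.
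\end{abstract}

\section{Introduction}

The aim of this paper is to determine how much of the Wasserstein distance can be detected by real-valued Lipschitz functions. For probability measures $\mu,\nu$ on a metric space $(X,d)$, Lopes dos Santos, Mauri, Mio and Needham \cite{LMMN} introduced the \emph{observable Wasserstein distance}
\begin{equation}\label{E:theta}
\theta_p(\mu,\nu):=\sup_f w_p(f_\sharp\mu,f_\sharp\nu).
\end{equation}
Here $w_p$ is the Wasserstein $p$-distance and $f$ ranges over the 1-Lipschitz functions $X\to\real$, called \emph{observables}. One always has $\theta_p\le w_p$, and Kantorovich--Rubinstein duality gives $\theta_1=w_1$. The first problem left open in \cite{LMMN} is whether $w_p\le L\theta_p$ for $p>1$, and how $L$ depends on the geometry of $X$. We denote the best constant by $L_p(X)$ and call it the \emph{distortion}. It limits the accuracy of every lower bound for $w_p$ that uses one observable at a time, including the whole hierarchy of \cite{LMMN}.

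For linear observables on Euclidean space, \eqref{E:theta} becomes the max-sliced Wasserstein distance. The comparison of sliced distances with $w_p$ goes back to Bonnotte \cite{Bonnotte}, and sharp or nearly sharp H\"older bounds are now known \cite{CFMW,NWS,Zighem}. Nonlinear 1-Lipschitz projections were proposed by Fulop and Danos \cite{FD}, who note that no reverse inequality is available in general. On compact spaces, $\theta_p$ and $w_p$ induce the same topology \cite{LMMN}. The present question has a different character from the linear one, because the obstructions turn out to be loops and branching rather than dimension. Throughout, $1<p<\infty$.

Our first result identifies what $\theta_p$ measures. Let $K_t(\mu,\nu)$ be the optimal transport cost for the function $(d-t)_+$, under which the first $t$ units of every trip are free. Theorem \ref{T:interp} states that, on every Polish space and for measures with finite $p$-moments,
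\begin{equation}\label{E:intro-interp}
\sup_{t>0}t^{p-1}K_t\;\le\;\theta_p^p\;\le\;p(p-1)\int_0^\infty t^{p-2}K_t\,dt\;\le\;w_p^p .
\end{equation}
The two expressions in $K_t$ are the weak and the strong real interpolants of $w_1$ and $w_\infty$. If the aspect ratio $\Phi$ of $X$ is finite, they differ by a factor $O(\log 2\Phi)$, with a constant depending on $p$. Thus observables see the best transport plan at each scale separately, whereas $w_p$ requires one plan for all scales.

The cost of reconciling the scales is governed by a metric inequality. Let $M_p(X)$ be the least $M$ such that every closed polygon $x_1,y_1,\dots,x_n,y_n,x_{n+1}=x_1$ in $X$ satisfies
\begin{equation}\label{E:polygon}
\min_{\sigma}\sum_{i=1}^n d(x_i,y_{\sigma(i)})^p\;\le\;M\,\max_i d(x_i,y_i)^{p-1}\sum_{i=1}^n d(y_i,x_{i+1}),
\end{equation}
where $\sigma$ ranges over permutations. Theorem \ref{T:polygon} shows that every metric space of finite aspect ratio satisfies
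\begin{equation}\label{E:intro-polygon}
M_p(X)^{1/p}\;\le\;L_p(X)\;\le\;6\,M_p(X)^{1/p}\log_2(2\Phi).
\end{equation}
It also shows that, on an arbitrary metric space, $w_p$ is equivalent to the strong interpolant if and only if $M_p(X)<\infty$. When $M_p(X)$ is bounded, the logarithm in \eqref{E:intro-polygon} improves to $(\log 2\Phi)^{1/p}$, and this order is attained.

For connected spaces and for graphs we remove the logarithm altogether. A connected metric space has $L_p(X)<\infty$ if and only if it is bi-Lipschitz equivalent to a real tree with finitely many ends (Theorem \ref{T:connected}). A geodesic space has $L_p(X)=\infty$ unless it is a real tree, and a real tree with $m$ ends satisfies
\begin{equation}
m/2\;\le\;L_p(X)^p\;\le\;C_p\,m
\end{equation}
(Theorem \ref{T:trees}). For the vertex set of an unweighted tree, $L_p^p$ is comparable to $1+h$, where $h$ is the largest integer for which the tree has $h$ separate branches of length $2^h$. This leads to a classification of connected unweighted graphs (Theorem \ref{T:graphs}). Disconnected spaces can behave much better: every ultrametric space has $L_p\le 11$. For arbitrary metric spaces, Theorem \ref{T:stair} gives a necessary and sufficient condition for $L_p(X)<\infty$ in terms of functions on finite subsets. We have not found a condition in that generality as explicit as the one for connected spaces.

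Several of the tools are adapted from elsewhere. The telescoping argument behind \eqref{E:intro-polygon} is the passage from the $K$-method to the $J$-method in real interpolation \cite{BL}. Small perturbations of a heavy background, which give our lower bounds, were studied by Wolansky \cite{Wolansky}. The resulting sums over gaps are analogous to the Nash-Williams bound for effective resistance \cite{NW}. Lemma \ref{L:potential} is a form of the regularity of Hopf--Lax potentials at intermediate times \cite[Chapters 7 and 8]{Villani}. The tree in Proposition \ref{P:layer} is the layering tree of Chepoi et al.\ \cite{CDNRV}, and our bound on its error is a variant of Manning's bottleneck criterion \cite{Manning}.

\medskip
\noindent\textbf{Organization} Section \ref{S:stair} defines the distortion and proves the criterion for arbitrary metric spaces. Section \ref{S:interp} proves \eqref{E:intro-interp} and \eqref{E:intro-polygon}. Section \ref{S:trees} computes the distortion of trees, and Section \ref{S:connected} classifies connected spaces and graphs and treats ultrametric spaces. Section \ref{S:discussion} lists the questions that remain.

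\section{Distortion and Staircases}\label{S:stair}

From now on, $(X,d)$ is a metric space with at least two points. The symbols $c_p$ and $C_p$ denote positive constants that depend only on $p$ and may change from line to line. Unless stated otherwise, a \emph{measure} is a finitely supported probability measure. For $1\le q\le\infty$, $w_q(\mu,\nu)$ is the minimum of $\|d\|_{L^q(\pi)}$ over all couplings $\pi$ of $\mu$ and $\nu$. The distance $\theta_p$ satisfies the triangle inequality, and $\theta_p\le w_p$.

We use two standard facts (see \cite{Santambrogio,Villani}). The first is Kantorovich duality. For any cost $c$, the minimum of $\int c\,d\pi$ equals the maximum of $\int\psi\,d\nu-\int\phi\,d\mu$ over functions $\phi$ on $\supp\mu$ and $\psi$ on $\supp\nu$ with $\psi(y)-\phi(x)\le c(x,y)$. For an optimal pair, equality holds on the support of every optimal coupling. The second fact is that, on $\real$, the monotone coupling is optimal for every non-decreasing convex function of the distance, and hence also for $w_\infty$.

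\begin{definition}
The \emph{distortion} $L_p(X)\in[1,\infty]$ is the least $L$ such that $w_p(\mu,\nu)\le L\,\theta_p(\mu,\nu)$ for all measures $\mu,\nu$ on $X$.
\end{definition}

If $X$ is Polish, finitely supported measures are $w_p$-dense among Borel probability measures with finite $p$-moments, so $L_p(X)$ is also the best constant in the setting of \cite{LMMN}. An observable on a subset of $X$ extends to an observable on $X$. Hence neither distance changes if $X$ is replaced by a subset containing the supports. We call two metrics \emph{$D$-equivalent} if $d\le d'\le Dd$ after rescaling one of them. Their distortions then differ by a factor of at most $D$.

Let $S\subseteq X$ be finite. A function $u\colon S\to\real$ is \emph{flat} if $|u(x)-u(y)|\le d(x,y)^p$ for all $x,y\in S$. A \emph{gap} of an observable $f$ on $S$ is a bounded component $G$ of $\real\setminus f(S)$. We write $|G|$ for its length and $S_G$ for the set of points that $f$ sends to the right of $G$. A \emph{staircase} is a function of the form
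\begin{equation}
\sum_G\pm|G|^p\,\one_{S_G},
\end{equation}
where $G$ ranges over the gaps of one observable and the signs are arbitrary. Every staircase is flat.

\begin{definition}
The \emph{staircase constant} $A_p(X)\in[1,\infty]$ is the least $A$ such that, on each finite $S\subseteq X$, every flat function is the sum of a constant and $A$ times a convex combination of staircases.
\end{definition}

For a signed measure $\xi$ on $S$ of total mass zero, set
\begin{equation}
\|\xi\|_S:=\max_{u\text{ flat}}\int u\,d\xi,\qquad [\xi]_S:=\max_f\sum_G|G|^p\,|\xi(S_G)|.
\end{equation}
The staircases on $S$ form a compact symmetric set. By the separation theorem, $A_p(X)$ is therefore the least $A$ such that $\|\xi\|_S\le A[\xi]_S$ for all $S$ and $\xi$.

\begin{theorem}[Staircase Criterion]\label{T:stair}
Every metric space satisfies
\[
A_p(X)^{1/p}\le L_p(X)\le C_pA_p(X).
\]
In particular, $L_p(X)$ is finite if and only if $A_p(X)$ is finite.
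\end{theorem}

The proof uses three lemmas, which are needed again later. We first record an elementary observation. If a coupling on $\real$ carries mass at least $g_j$ completely across $G_j$, for pairwise disjoint open intervals $G_j$, then
\begin{equation}\label{E:cross}
\text{its cost for $|a-b|^p$ is at least }\sum_j|G_j|^pg_j.
\end{equation}
Indeed, a single trip costs at least the sum of $|G_j|^p$ over the intervals that it crosses.

\begin{lemma}\label{L:linear}
If $\mu$ and $\nu$ are supported in $S$, then
\[
\|\nu-\mu\|_S\le w_p(\mu,\nu)^p\quad\text{and}\quad[\nu-\mu]_S\le\theta_p(\mu,\nu)^p.
\]
The second inequality is an equality if every point of $S$ has $\mu$-mass at least $\sum_x|\nu(x)-\mu(x)|$.
\end{lemma}

\begin{proof}
For the first inequality, integrate $u(y)-u(x)\le d(x,y)^p$ against an optimal coupling. The second follows from \eqref{E:cross}, because any coupling of $f_\sharp\mu$ and $f_\sharp\nu$ carries mass at least $|(\nu-\mu)(S_G)|$ across $G$.

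For the last statement, move exactly this mass from one endpoint of $G$ to the other, in the direction given by the sign of $(\nu-\mu)(S_G)$, and leave the remaining mass in place. Each of these masses is at most $\frac12\sum_x|\nu(x)-\mu(x)|$, and each atom borders at most two gaps. So this is a valid coupling of $f_\sharp\mu$ and $f_\sharp\nu$, and its cost is $\sum_G|G|^p|(\nu-\mu)(S_G)|$.
\end{proof}

The next lemma produces a potential $u$ together with a function $v$ that bounds the local length of transport.

\begin{lemma}\label{L:potential}
Let $\mu\ne\nu$ be measures on $X$ and $w=w_p(\mu,\nu)$. There are a function $u\colon X\to\real$ and a 1-Lipschitz function $v\colon X\to[w,\infty)$ such that:
\begin{enumerate}
\item $\|v\|_{L^p(\mu)}\le 2w$ and $\|v\|_{L^p(\nu)}\le 2w$;
\item $\int u\,d(\nu-\mu)\ge w^p$;
\item $|u(z)-u(z')|\le C_p\big(v(z)+d(z,z')\big)^{p-1}d(z,z')$ for all $z,z'\in X$.
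\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be an optimal coupling and $(\phi,\psi)$ an optimal dual pair for the cost $d^p$. Define
\[
u(z)=\min_{x\in\supp\mu}\big(\phi(x)+3^pd(x,z)^p\big),\qquad s(z)=\min_{(x,y)\in\supp\pi}\max\{d(z,x),d(z,y)\},
\]
and $v=s+w$. For $(x,y)\in\supp\pi$, both $s(x)$ and $s(y)$ are at most $d(x,y)$, which gives (i). We have $u\le\phi$ on $\supp\mu$ and $u\ge\psi$ on $\supp\nu$, which gives (ii).

Fix $z$. Let $x^*$ attain the minimum defining $u(z)$, let $(x,y)$ attain the minimum defining $s=s(z)$, and put $R=d(x^*,z)$. Then
\[
\phi(x^*)+(3R)^p\le\phi(x)+(3s)^p\quad\text{and}\quad\phi(x)\le\psi(y)\le\phi(x^*)+(R+s)^p .
\]
Hence $(3R)^p\le(3s)^p+(R+s)^p\le(R+4s)^p$, so $R\le 2v(z)$. Writing $r=d(z,z')$, we obtain
\[
u(z')-u(z)\le 3^p\big((R+r)^p-R^p\big)\le 3^pp\,(2v(z)+r)^{p-1}r .
\]
Exchanging $z$ and $z'$ and using $v(z')\le v(z)+r$ proves (iii).
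\end{proof}

\begin{lemma}\label{L:transfer}
Let $Q$ be a non-negative function of pairs of measures on $X$ such that
\begin{equation}\label{E:quasi}
Q(\mu',\nu')^p\le 3^{p-1}\big(Q(\mu,\nu)^p+w_p(\mu,\mu')^p+w_p(\nu,\nu')^p\big)
\end{equation}
for all $\mu,\nu,\mu',\nu'$. Suppose that $B\ge1$ and that $\|\nu-\mu\|_S\le B\,Q(\mu,\nu)^p$ whenever $\mu$ and $\nu$ are supported in a finite set $S$. Then $w_p\le C_pB\,Q$.
\end{lemma}

\begin{proof}
Let $\mu\ne\nu$, take $u,v,w$ from Lemma \ref{L:potential}, and let $0<\epsilon\le1$. Go through the points $z$ of $\supp\mu\cup\supp\nu$ in any order, keeping $z$ if its distance to every previously kept point is at least $\epsilon v(z)$. Let $S$ be the set of kept points. Each point $z$ of the supports has a point $\tau(z)\in S$ with $d(z,\tau(z))\le\epsilon v(z)$. Put $\mu'=\tau_\sharp\mu$ and $\nu'=\tau_\sharp\nu$. By Lemma \ref{L:potential}(i), $w_p(\mu,\mu')$ and $w_p(\nu,\nu')$ are at most $2\epsilon w$.

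By Lemma \ref{L:potential}(iii), $|u-u\circ\tau|\le C_p\epsilon v^p$. Hence
\[
\int u\,d(\nu'-\mu')\ge w^p-C_p\epsilon w^p\ge w^p/2,
\]
provided that $\epsilon$ is small in terms of $p$. If $z,z'\in S$ and $z$ was kept later than $z'$, then $v(z)\le d(z,z')/\epsilon$. The same estimate (iii) now shows that $c_p\epsilon^{p-1}u$ is flat on $S$. Therefore
\[
c_p\epsilon^{p-1}w^p\le\|\nu'-\mu'\|_S\le 3^{p-1}B\big(Q(\mu,\nu)^p+2(2\epsilon w)^p\big).
\]
Take $\epsilon$ equal to $1/B$ times a small constant depending on $p$. The last term is then absorbed by the left side, and $w^p\le C_pB^pQ(\mu,\nu)^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:stair}]
Given $S$ and $\xi$, let $\mu$ be uniform on $S$ and $\nu=\mu+\epsilon\xi$. For small $\epsilon>0$, Lemma \ref{L:linear} gives
\[
\epsilon\|\xi\|_S\le w_p(\mu,\nu)^p\le L_p(X)^p\,\theta_p(\mu,\nu)^p=\epsilon L_p(X)^p[\xi]_S .
\]
This is the first inequality. For the second, apply Lemma \ref{L:transfer} with $Q=\the ta_p$ and $B=A_p(X)$. Condition \eqref{E:quasi} follows from the triangle inequality, and the other hypothesis follows from Lemma \ref{L:linear}.
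\end{proof}

\section{Interpolation and Polygons}\label{S:interp}

In this section we compare $\theta_p$ with quantities that involve no observables. For $t>0$, set
\begin{equation}
K_t(\mu,\nu):=\min_\pi\int(d-t)_+\,d\pi,\qquad I_p(\mu,\nu)^p:=p(p-1)\int_0^\infty t^{p-2}K_t(\mu,\nu)\,dt .
\end{equation}
The normalization comes from the identity
\begin{equation}\label{E:beta}
r^p=p(p-1)\int_0^\infty t^{p-2}(r-t)_+\,dt\qquad(r\ge0).
\end{equation}
The function $t\mapsto K_t$ is non-increasing, is bounded by $w_1$, and vanishes for $t\ge w_\infty$. Consequently,
\begin{equation}\label{E:dyadic}
\sum_{t\in\dyad}t^{p-1}K_t\le C_pI_p^p\quad\text{and}\quad I_p^p\le p\,w_\infty^{p-1}w_1 .
\end{equation}

\subsection{The Interpolation Theorem}

\begin{theorem}[Interpolation]\label{T:interp}
For all measures $\mu,\nu$ on a metric space,
\[
\sup_{t>0}t^{p-1}K_t(\mu,\nu)\le\theta_p(\mu,\nu)^p\le I_p(\mu,\nu)^p\le w_p(\mu,\nu)^p .
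\]
On a Polish space, the same holds for all Borel probability measures with finite $p$-moments.
\end{theorem}

\begin{proof}
The last inequality follows by integrating \eqref{E:beta} against an optimal coupling. On $\real$ it is an equality, because the monotone coupling is optimal for every $K_t$. Since pushing forward by an observable does not increase $K_t$, we obtain $\theta_p\le I_p$.

For the first inequality, rescale so that $t=1$. Let $(\phi,\psi)$ be an optimal dual pair for the integer-valued cost $\lfloor d\rfloor\ge(d-1)_+$. For $s\in[0,1]$, the pair $(\lfloor\phi+s\rfloor,\lfloor\psi+s\rfloor)$ satisfies the same constraints, and its average over $s$ is $(\phi,\psi)$. We may therefore assume that $\phi$ and $\psi$ take integer values. Consider the observable
\[
f(z)=\min_{x\in\supp\mu}\big(\phi(x)+d(x,z)\big).
\]
It satisfies $f\le\phi$ on $\supp\mu$ and $f\ge\psi$ on $\supp\nu$. By integrality, $\lceil f\rceil\le\phi$ and $\lfloor f\rfloor\ge\psi$ on these sets.

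For all real $a$ and $b$ we have $\lfloor b\rfloor-\lceil a\rceil\le|b-a|^p$. Indeed, if the left side is a positive integer $k$, then $b-a\ge k$. Integrating against an optimal coupling of the pushforwards gives
\[
w_p(f_\sharp\mu,f_\sharp\nu)^p\ge\int\lfloor f\rfloor\,d\nu-\int\lceil f\rceil\,d\mu\ge\int\psi\,d\nu-\int\phi\,d\mu\ge K_1(\mu,\nu).
\]

On a Polish space, the proofs of the last two inequalities apply verbatim. The first follows by approximation, since $K_t$ is 1-Lipschitz for $w_1$ in each argument.
\end{proof}

The \emph{aspect ratio} of $X$ is $\Phi=\diam X/\inf_{x\ne y}d(x,y)$.

\begin{corollary}\label{C:log}
If $X$ has aspect ratio $\Phi<\infty$, then
\[
I_p^p\le C_p\log(2\Phi)\sup_{t>0}t^{p-1}K_t\le C_p\log(2\Phi)\,\theta_p^p .
\]
\end{corollary}

\begin{proof}
Rescale so that $\inf_{x\ne y}d(x,y)=1$. Then $d\le2(d-\frac12)_+$, so
\begin{equation}\label{E:small}
K_t\le w_1\le 2K_{1/2}\quad\text{for all }t>0 .
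\end{equation}
Use \eqref{E:small} on $(0,\frac12]$ in the integral defining $I_p$, and use the supremum on $[\frac12,\Phi]$. The integrand vanishes beyond $\Phi$.
\end{proof}

\begin{remark}
The argument is constructive. Solving one transport problem for each of $O(\log2\Phi)$ dyadic values of $t$ produces an observable that attains $\theta_p(\mu,\nu)$ within a factor $C_p(\log2\Phi)^{1/p}$.
\end{remark}

\subsection{The Polygon Inequality}

\begin{definition}
The \emph{polygon constant} $M_p(X)\in[1,\infty]$ is the least $M$ such that \eqref{E:polygon} holds for all $n\ge1$ and all points $x_i,y_i\in X$, not necessarily distinct.
\end{definition}

The polygon constants of $D$-equivalent metrics differ by a factor of at most $D^p$.

\begin{theorem}[Polygon Formula]\label{T:polygon}
Let $X$ be a metric space and $M=M_p(X)$.
\begin{enumerate}
\item $L_p(X)\ge M^{1/p}$.
\item If $M<\infty$, then $w_p\le C_pM\,I_p$. Conversely, if $w_p\le B\,I_p$ for all measures on $X$, then $M\le pB^p$.
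\item If $X$ has aspect ratio $\Phi<\infty$, then
\[
L_p(X)\le\min\big\{6M^{1/p}\log_2(2\Phi),\;C_pM(\log2\Phi)^{1/p}\big\}.
\]
\end{enumerate}
\end{theorem}

The proof uses the following lemma.

\begin{lemma}\label{L:cycles}
$M_p(X)$ is the least $M$ such that $w_p^p\le Mw_\infty^{p-1}w_1$ for all pairs of measures on $X$. If $X$ is finite, then $M_p(X)\le|X|^{1-1/p}$.
\end{lemma}

\begin{proof}
The inequality for the measures $\frac1n\sum\delta_{x_i}$ and $\frac1n\sum\delta_{y_i}$ implies \eqref{E:polygon}, since some optimal coupling between them is given by a permutation.

Conversely, let $\pi_\infty$ and $\pi_1$ be optimal couplings for $w_\infty(\mu,\nu)$ and $w_1(\mu,\nu)$. On the disjoint union of the supports, give the arc $x\to y$ weight $\pi_\infty(x,y)$ and the arc $y\to x$ weight $\pi_1(x,y)$. This is a circulation, so it is a positive combination of simple cycles $x_1\to y_1\to\cdots\to y_n\to x_1$. In each cycle, match the $x_i$ with the $y_i$ by the best permutation. The same positive combination of these matchings is a coupling of $\mu$ and $\nu$. By \eqref{E:polygon}, its cost is at most $M_p(X)w_\infty^{p-1}w_1$.

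If $X$ is finite, each simple cycle has $n\le|X|$. Put $t=\max_id(x_i,y_i)$ and $\ell=\sum_id(y_i,x_{i+1})$. The best permutation costs at most $\min\{nt^p,\ell^p\}\le n^{1-1/p}t^{p-1}\ell$. This gives the last statement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:polygon}]
On $\real$, a single coupling is optimal for $w_1$, $w_p$ and $w_\infty$. Hence $\theta_p^p\le w_\infty^{p-1}w_1$ on $X$, and (i) follows from Lemma \ref{L:cycles}. The converse statement in (ii) follows from the same lemma and \eqref{E:dyadic}.

For the remaining claims we construct a path from $\mu$ to $\nu$. Let $\pi$ be optimal for $K_t(\mu,\nu)$. Let $\mu_t$ be the image of $\pi$ under the map that sends $(x,y)$ to $y$ if $d(x,y)\le2t$, and to $x$ otherwise. Then
\[
w_\infty(\mu,\mu_t)\le2t\quad\text{and}\quad w_1(\mu_t,\nu)\le\int_{d>2t}d\,d\pi\le2K_t .
\]
Thus $w_\infty(\mu_t,\mu_{2t})\le6t$ and $w_1(\mu_t,\mu_{2t})\le4K_t$. Lemma \ref{L:cycles} yields
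\begin{equation}\label{E:step}
w_p(\mu_t,\mu_{2t})^p\le6^pM\,t^{p-1}K_t(\mu,\nu).
\end{equation}
Moreover, $\mu_t=\mu$ when $2t$ is smaller than every nonzero distance between points of the supports, and $\mu_t=\nu$ when $2t$ is at least the largest such distance.

If $\mu$ and $\nu$ are supported in $S$, then so is every $\mu_t$. Lemma \ref{L:linear}, \eqref{E:step} and \eqref{E:dyadic} give
\[
\|\nu-\mu\|_S\le\sum_{t\in\dyad}\|\mu_{2t}-\mu_t\|_S\le\sum_{t\in\dyad}w_p(\mu_t,\mu_{2t})^p\le C_pM\,I_p(\mu,\nu)^p .
\]
Gluing couplings shows that $K_{3t}(\mu',\nu')\le K_t(\mu',\mu)+K_t(\mu,\nu)+K_t(\nu,\nu')$. Together with $I_p\le w_p$, this shows that $Q=I_p$ satisfies \eqref{E:quasi}. Lemma \ref{L:transfer} now completes the proof of (ii).

If $\Phi<\infty$, at most $\lfloor\log_2\Phi\rfloor+1$ doublings of a suitable $t$ lead from $\mu$ to $\nu$. By \eqref{E:step} and Theorem \ref{T:interp}, each has $w_p$-length at most $6M^{1/p}\theta_p(\mu,\nu)$. This is the first bound in (iii). The second follows from (ii) and Corollary \ref{C:log}.
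\end{proof}

\begin{remark}\label{R:loglip}
For a bounded space of arbitrary aspect ratio, one can start the doublings at $2t\le\theta_p(\mu,\nu)$, because $w_p(\mu,\mu_t)\le2t$. This gives
\[
w_p\le7M_p(X)^{1/p}\,\theta_p\log_2(2\diam X/\theta_p).
\]
\end{remark}

\section{The Distortion of a Tree}\label{S:trees}

A \emph{real tree} is a geodesic space in which any two points are joined by a unique arc. Its \emph{number of ends} is the supremum of the number of leaves of the convex hull of a finite subset. This counts leaves as well as ends at infinity, so every interval has two ends. An \emph{unweighted tree} is the vertex set of a combinatorial tree, possibly infinite, with the path metric. It lies in the real tree obtained by filling in the edges.

\begin{definition}
A \emph{comb with $n$ teeth of length $r$} in a tree consists of a nonempty subtree $E$ and $n$ segments of length $r$. Each segment meets $E$ exactly in its initial point, and the segments are pairwise disjoint outside $E$. In an unweighted tree $T$, we require $E$ and the teeth to be subgraphs. We let $h(T)$ be the supremum of the integers $h\ge0$ such that $T$ has a comb with $h$ teeth of length $2^h$.
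\end{definition}

\begin{theorem}[Trees]\label{T:trees}
The following statements hold:
\begin{enumerate}
\item on every subset $X$ of a real tree, $w_p\le C_pI_p$ and $M_p(X)\le C_p$;
\item a real tree $X$ with $m\le\infty$ ends satisfies $m/2\le L_p(X)^p\le C_pm$;
\item an unweighted tree $T$ satisfies $c_p(1+h(T))\le L_p(T)^p\le C_p(1+h(T))$.
\end{enumerate}
\end{theorem}

Lemmas \ref{L:comb} and \ref{L:window} below give the lower and the upper bounds. The idea of the first is that flows with very different step sizes cannot be observed on the same part of the real line.

\begin{lemma}\label{L:comb}
Consider a comb with $n$ teeth of length $r$ in a real tree. Let $\lambda\ge2$ be an integer, and put $s_i=r\lambda^{i-n}$ for $0\le i\le n$. Suppose that a subset $X$ of the tree contains:
\begin{enumerate}
\item a finite set $S_0\subseteq E$ that includes the initial points of the teeth, and in which any two points are joined by steps of length at most $s_0$;
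\item for $1\le i\le n$, the points that divide the $i$th tooth into segments of length $s_i$, endpoints included.
\end{enumerate}
Then $L_p(X)^p\ge n(1-q)/(2+q)$, where $q=\lambda^{1-p}$.
\end{lemma}

\begin{proof}
Let $S$ consist of all the listed points. Let the $i$th tooth run from $b_i\in E$ to $e_i$, and set
\[
\xi=\sum_{i=1}^ns_i^{1-p}(\delta_{e_i}-\delta_{b_i}).
\]
Define $u=0$ on $S_0$ and $u(x)=s_i^{p-1}d(x,b_i)$ on the $i$th tooth. Distinct points of $S$ on this tooth are at least $s_i$ apart, so $u$ is flat there. In particular, $0\le u(x)\le d(x,b_i)^p$. Any point of $S$ off the tooth is at distance at least $d(x,b_i)$ from $x$. Hence $u$ is flat on $S$, and $\|\xi\|_S\ge nr$.

Now let $f$ be an observable on $S$. Say that tooth $i$ \emph{spans} a gap $G$ if $G$ lies between $f(b_i)$ and $f(e_i)$. In that case $|G|\le s_i$. Moreover, $|\xi(S_G)|$ is at most the sum of $s_i^{1-p}$ over the teeth that span $G$.

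The gaps inside the convex hull of $f(S_0)$ have length at most $s_0$, and those spanned by a given tooth have total length at most $r$. Their contribution to $\sum_G|G|^p|\xi(S_G)|$ is therefore at most $\sum_ir(s_0/s_i)^{p-1}\le rq/(1-q)$. The other gaps have total length at most $2r$, and each contributes at most
\[
|G|\sum_{i\colon s_i\ge|G|}(|G|/s_i)^{p-1}\le\frac{|G|}{1-q}.
\]
Thus $[\xi]_S\le r(2+q)/(1-q)$, and the claim follows from Theorem \ref{T:stair}.
\end{proof}

\begin{lemma}\label{L:window}
Let $\mu\ne\nu$ be measures on a real tree. Let $Y$ be the convex hull of their supports, rooted at a point $o$ of the supports. There is a finite set of \emph{cut points} $a\in Y$, with numbers $r_a>0$ and $g_a\ge0$, such that:
\begin{enumerate}
\item $w_p(\mu,\nu)^p\le C_p\sum_ar_a^pg_a$;
\item for each $t>0$, the sum of $r_a^pg_a$ over the cut points with $2t\le r_a<4t$ is at most $4^pt^{p-1}K_t(\mu,\nu)$;
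\item the sum of $r_a^pg_a$ over the cut points on any segment issuing from $o$ is at most $\theta_p(\mu,\nu)^p$;
\item if $g_a>0$, then $a$ has a descendant in the supports at distance at least $r_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $u,v,w$ from Lemma \ref{L:potential}, applied on $Y$, and let $0<\epsilon\le\frac12$. For $a\in Y$, let $Y_a$ consist of $a$ and its descendants, and put
\[
r_a=\epsilon v(a),\qquad Y_a^+=\{z\in Y_a\colon d(a,z)\ge r_a\},\qquad W_a=Y_a\setminus Y_a^+ .
\]
Declare $o$ to be a cut point. Recursively, if $a$ is a cut point, then so are the points of $Y_a$ at distance exactly $r_a$ from $a$, and we call $a$ their parent. Since $r_a\ge\epsilon w$, there are finitely many cut points, and their \emph{windows} $W_a$ partition $Y$. Set
\[
g_a=\max\{0,\;\nu(Y_a^+)-\mu(Y_a),\;\mu(Y_a^+)-\nu(Y_a)\}.
\]
Property (iv) is immediate.

To prove (i), let $\tilde u$ equal $u(a)$ on $W_a$. If $a^-$ denotes the parent of $a$, then
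\[
\tilde u=u(o)+\sum_{a\ne o}\big(u(a)-u(a^-)\big)\one_{Y_a}.
\]
Because $v$ is 1-Lipschitz, $v(a)\le2v(z)$ whenever $d(a,z)\le r_a$. Lemma \ref{L:potential}(iii) therefore gives $|u-\tilde u|\le C_p\epsilon v^p$ and $|u(a)-u(a^-)|\le C_p\epsilon v(a)^p$. Also, $|(\nu-\mu)(Y_a)|\le g_a+(\mu+\nu)(W_a)$. Hence
\[
\begin{split}
w^p\le\int u\,d(\nu-\mu)&\le C_p\epsilon\sum_av(a)^pg_a+C_p\epsilon\int v^p\,d(\mu+\nu)\\
&\le C_p\epsilon^{1-p}\sum_ar_a^pg_a+C_p\epsilon w^p .
\end{split}
\]
Fixing $\epsilon$ small in terms of $p$ proves (i).

For (ii), say that a pair of points \emph{crosses} $W_a$ if one lies in $Y_a^+$ and the other lies outside $Y_a$. Every coupling of $\mu$ and $\nu$ gives mass at least $g_a$ to such pairs. The windows are disjoint, so a pair that crosses $j\ge1$ windows with $r_a\ge2t$ has $d\ge2tj$, and thus $(d-t)_+\ge tj$. Therefore $t\sum g_a\le K_t$, where the sum runs over the cut points in (ii). This proves (ii).

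For (iii), let $a_1,\dots,a_k$ be the cut points on the segment, in order of distance from $o$, and define
\[
f=\sum_{i=1}^k\min\{d(a_i,\cdot),r_{a_i}\}\,\one_{Y_{a_i}}.
\]
The summands are 1-Lipschitz and vary only on their own windows, so $f$ is an observable. Put $\ell_i=r_{a_1}+\dots+r_{a_i}$ and $\ell_0=0$. Then $f\le\ell_{i-1}$ outside $Y_{a_i}$, and $f\ge\ell_i$ on $Y_{a_i}^+$. Every coupling of $f_\sharp\mu$ and $f_\sharp\nu$ must therefore carry mass at least $g_{a_i}$ across $(\ell_{i-1},\ell_i)$. Now apply \eqref{E:cross}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:trees}]
Parts (i) and (ii) of Lemma \ref{L:window}, together with \eqref{E:dyadic}, give $w_p\le C_pI_p$. Theorem \ref{T:polygon}(ii) then bounds $M_p$. This proves (i).

For (ii), the tree $Y$ is a union of at most $m$ segments issuing from $o$. Parts (i) and (iii) of Lemma \ref{L:window} give the upper bound. For the lower bound, take a finite subtree with $n$ leaves. Removing a short segment of length $r$ at each leaf exhibits it as a comb with $n$ teeth. Lemma \ref{L:comb} applies for every $\lambda$, and letting $\lambda\to\infty$ gives $L_p(X)^p\ge n/2$.

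For the lower bound in (iii), apply Lemma \ref{L:comb} to a comb with $n$ teeth of length $2^n$, taking $\lambda=2$ so that $s_0=1$, and recall that $L_p\ge1$.

For the upper bound, suppose that $h=h(T)<\infty$. By Lemma \ref{L:window}(ii), Theorem \ref{T:interp} and \eqref{E:small}, the cut points with $r_a<2^{h+2}$ contribute at most
\[
4^p\sum_{t\in\dyad,\;t\le2^h}t^{p-1}K_t\le C_p(1+h)\,\theta_p^p
\]
to $\sum r_a^pg_a$. Consider the set of remaining cut points with $g_a>0$, and let $a_1,\dots,a_n$ be its elements that have no proper descendant in the set. Let $b_i$ be the last vertex on $[o,a_i]$. By Lemma \ref{L:window}(iv), there is a descending path with $2^{h+1}$ edges that starts at $b_i$ and passes through $a_i$. No $a_i$ is an ancestor of another, so these paths are the teeth of a comb with $E=\bigcup_i[o,b_i]$. Hence $n\le h$. The segments $[o,a_i]$ cover the set, so by Lemma \ref{L:window}(iii) it contributes at most $h\theta_p^p$.
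\end{proof}

\begin{example}\label{EX:star}
The unweighted star with $n$ legs of length $2^n$ has $M_p\le C_p$ and $L_p^p\ge c_pn$, while $\Phi\le2^{n+1}$. Thus the factor $(\log2\Phi)^{1/p}$ in Theorem \ref{T:polygon}(iii) is optimal. The complete binary tree of depth $n\ge2$ has $1+h$ of order $\log n$, so its distortion is of order $(\log n)^{1/p}$.
\end{example}

\section{Connected Spaces and Graphs}\label{S:connected}

We now show that trees account for all connected examples. Graphs are unweighted, possibly infinite, and identified with their vertex sets under the path metric.

\begin{theorem}[Connected Spaces]\label{T:connected}
Let $X$ be a connected metric space and $1<p<\infty$.
\begin{enumerate}
\item $M_p(X)<\infty$ if and only if $X$ is bi-Lipschitz equivalent to a real tree.
\item $L_p(X)<\infty$ if and only if $X$ is bi-Lipschitz equivalent to a real tree with finitely many ends.
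\item If $X$ is geodesic, then $L_p(X)<\infty$ if and only if $X$ is itself a real tree with finitely many ends.
\end{enumerate}
\end{theorem}

\begin{theorem}[Graphs]\label{T:graphs}
Let $1<p<\infty$. A family of connected graphs has bounded distortion $L_p$ if and only if there is $D<\infty$ such that each graph in the family is $D$-equivalent to an unweighted tree $T$ on the same vertex set with $h(T)\le D$.
\end{theorem}

Lemma \ref{L:chain} and Proposition \ref{P:layer} are used in both proofs. An \emph{$s$-chain} is a finite sequence of points whose consecutive distances are at most $s$.

\begin{lemma}\label{L:chain}
For every $s$-chain from $x$ to $y$ in $X$, there is a sequence $x=z_0',\dots,z_j'=y$ of points of the chain such that
\[
\sum_{i=1}^jd(z_{i-1}',z_i')^p\le M_p(X)\,s^{p-1}d(x,y).
\]
\end{lemma}

\begin{proof}
Let the chain be $z_0,\dots,z_k$, and apply \eqref{E:polygon} with $x_i=z_{i-1}$ and $y_i=z_i$. The sum on the right side reduces to $d(x,y)$. We obtain a bijection $\beta\colon\{0,\dots,k-1\}\to\{1,\dots,k\}$ with $\sum_id(z_i,z_{\beta(i)})^p\le M_p(X)s^{p-1}d(x,y)$. The orbit of $0$ under $\beta$ has no repetitions, so it ends at $k$. It gives the required sequence.
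\end{proof}

\begin{proposition}\label{P:layer}
Every connected graph $G$ with $M=M_p(G)<\infty$ is $C_pM^{p/(p-1)}$-equivalent to an unweighted tree on the same vertex set.
\end{proposition}

\begin{proof}
Fix a vertex $o$ and call $d(o,x)$ the level of $x$. Following \cite{CDNRV}, put two vertices of level $k$ in the same \emph{cluster} if they are joined by a path through vertices of level at least $k$. We first show that every cluster has diameter at most $\Delta=C_pM^{p/(p-1)}$.

Let $x$ and $y$ have level $k$ and be joined by such a path $P$. Put $R=\lfloor d(x,y)/4\rfloor$ and $r=\lceil R^{1/p}\rceil$. We may assume that $R$ is so large that $1\le r\le R/2$. Choose geodesics $\gamma_x$ and $\gamma_y$ from $x$ and $y$ to $o$. Since $k\ge d(x,y)/2\ge2R$, there are vertices $a,c,b$ on $\gamma_x$ at distances $R-r$, $R$ and $R+r$ from $x$.

The open ball $B(c,R)$ contains only vertices with levels strictly between $k-2R$ and $k$, so it misses $P$. It also misses $\gamma_y$, since a common vertex would be within $2R$ of $y$ and would force $d(x,y)<4R$. Consider the 1-chain that goes from $a$ to $x$ along $\gamma_x$, then along $P$ to $y$, along $\gamma_y$ to $o$, and along $\gamma_x$ to $b$. On this chain, define
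\[
u=\pm(R-d(c,\cdot))_+,
\]
with the positive sign between $a$ and $x$ and the negative sign elsewhere. Two points at which $u$ has strictly opposite signs are at least $2r$ apart, and $2R\le(2r)^p$. For any other two points, the difference of the values is at most $d\le d^p$. Thus $u$ is flat, and Lemma \ref{L:chain} gives
\[
R\le u(a)-u(b)\le M\,d(a,b)=2Mr\le4MR^{1/p}.
\]
This proves the bound on the diameter.

If $C$ is a cluster of level $k\ge1$, then all its neighbors of level $k-1$ lie in a single cluster. Choose one of these neighbors and join it to every vertex of $C$. Doing this for all clusters produces a tree $T$. The endpoints of an edge of $T$ are at distance at most $\Delta+1$ in $G$. Vertices in the same cluster are at distance at most $2$ in $T$, so the endpoints of an edge of $G$ are at distance at most $3$ in $T$. Hence $G$ and $T$ are $3(\Delta+1)$-equivalent.
\end{proof}

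\begin{proof}[Proof of Theorem \ref{T:graphs}]
Sufficiency follows from Theorem \ref{T:trees}(iii). Conversely, if $L_p(G)$ is bounded over the family, then so is $M_p(G)$, by Theorem \ref{T:polygon}(i). Proposition \ref{P:layer} provides uniformly equivalent trees $T$. Then $L_p(T)$ is bounded, and so is $h(T)$ by Theorem \ref{T:trees}(iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:connected}]
Sufficiency in all three parts follows from Theorem \ref{T:trees}. Suppose that $M=M_p(X)<\infty$, and set $B=2^{p-1}M$ and $R=(2B)^{1/(p-1)}\ge2$.

Let $N$ be a maximal subset of $X$ whose points are at mutual distance at least $s$, where $s>0$ is small, and rescale so that $s=1$. The open unit balls centered in $N$ cover the connected space $X$. Hence any two points of $N$ are joined by a 2-chain in $N$. Let $G$ be the graph on $N$ whose edges join points at distance at most $R$. We claim that
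\begin{equation}\label{E:net}
d/R\le d_G\le2Bd\quad\text{on }N.
\end{equation}
The first inequality is clear. We prove the second by induction on $\lfloor\log_2d(x,y)\rfloor$. If $1\le d(x,y)<2$, then $x$ and $y$ are adjacent. In general, Lemma \ref{L:chain} gives a sequence in $N$ from $x$ to $y$ whose nonzero steps $d_i\ge1$ satisfy $\sum d_i^p\le Bd(x,y)$. There are at most $Bd(x,y)$ such steps. Those longer than $R$ have total length at most $BR^{1-p}d(x,y)=d(x,y)/2$, so the induction hypothesis applies to each of them. Thus $d_G(x,y)\le Bd(x,y)+2B\cdot d(x,y)/2$, proving \eqref{E:net}.

By \eqref{E:net}, $M_p(G)\le(2BR)^pM$. Proposition \ref{P:layer} now yields a multiple $\tau_s$ of a tree metric on $N$ with $d\le\tau_s\le Dd$, where $D$ depends only on $M$ and $p$. Undo the rescaling, and extend $\tau_s$ to a pseudo-metric on $X$ by moving each point to a point of $N$ within distance $s$. Let $\tau$ be the pointwise limit of $\tau_{1/k}$ along a free ultrafilter. Then $d\le\tau\le Dd$, and $\tau$ inherits the four-point condition
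\[
\tau(x,y)+\tau(z,z')\le\max\{\tau(x,z)+\tau(y,z'),\;\tau(x,z')+\tau(y,z)\}.
\]
A connected metric space that satisfies this condition is a real tree \cite[Chapter 3]{Evans}. This proves (i).

If $L_p(X)<\infty$, then $M<\infty$ by Theorem \ref{T:polygon}(i), and the real tree $(X,\tau)$ has finite distortion. By Theorem \ref{T:trees}(ii) it has finitely many ends, which proves (ii). In this situation any two points of $X$ are joined by a unique arc. So if $X$ is geodesic, it is itself a real tree, and (iii) follows from Theorem \ref{T:trees}(ii).
\end{proof}

\begin{example}
A connected Riemannian manifold of positive dimension has finite distortion only if it is an interval. A compact real tree with infinitely many leaves has infinite distortion, but by Remark \ref{R:loglip} and Theorem \ref{T:trees}(i), the two distances differ on it by at most a logarithmic factor.

The cycle graph $Z_n$, $n\ge4$, has a cluster of diameter $2\lfloor n/4\rfloor$. The proof of Proposition \ref{P:layer} and Lemma \ref{L:cycles} show that $M_p(Z_n)$ is of order $n^{1-1/p}$, the largest possible for $n$ points. Hence
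\[
c_p\,n^{(p-1)/p^2}\le L_p(Z_n)\le6\,n^{(p-1)/p^2}\log_2n .
\]
\end{example}

Connectedness cannot be dropped from Theorem \ref{T:connected}(ii). Ultrametric spaces may branch without bound, and yet the following holds.

\begin{proposition}\label{P:ultra}
Every ultrametric space satisfies $L_p(X)\le11$.
\end{proposition}

\begin{proof}
In this proof, $t$ ranges over the integer powers of $4$. The closed balls of radius $t$ partition $X$. Let $E_t$ be the union of those that have more $\nu$-mass than $\mu$-mass, and put $\Delta_t=(\nu-\mu)(E_t)$. The set $E_t$ is empty for large $t$. Matching as much mass as possible within each ball, from small radii to large, gives a coupling with $\pi(d>t)=\Delta_t$ for every $t$ (cf.\ \cite{Kloeckner}). Hence $w_p^p\le\sum_t(4t)^p\Delta_t$. Define
\[
f=\frac34\sum_tt\,\one_{E_t}\quad\text{and}\quad U=\sum_tt^p\,\one_{E_t}.
\]
Given $x$ and $y$, let $t$ be the largest scale at which $E_t$ separates them, if there is one. Then $d(x,y)>t$ and $t/2\le|f(x)-f(y)|\le t$, while $|U(x)-U(y)|\le\frac43t^p$. So $f$ is an observable and $|U(x)-U(y)|\le\frac432^p|f(x)-f(y)|^p$. In particular, $U$ is a function of $f$. Integrating against an optimal coupling of the pushforwards gives
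\[
\sum_tt^p\Delta_t=\int U\,d(\nu-\mu)\le\frac43\,2^p\,\theta_p(\mu,\nu)^p .
\]
Therefore $w_p^p\le\frac438^p\theta_p^p\le11^p\theta_p^p$.
\end{proof}

\section{Summary and Discussion}\label{S:discussion}

For $1<p<\infty$, the gap between $\theta_p$ and $w_p$ has two sources. The loss from $w_p$ to the interpolant $I_p$ is controlled by the polygon constant, and among connected spaces it is bounded exactly for those bi-Lipschitz equivalent to real trees. The loss from $I_p$ to $\theta_p$ is at most logarithmic in the aspect ratio, and on trees it counts branches. Together these facts settle the equivalence problem of \cite{LMMN} for connected spaces and for connected graphs.

The following questions remain open.
\begin{itemize}
\item For a general disconnected space, Theorem \ref{T:stair} is exact but not explicit, and Theorem \ref{T:polygon} is explicit but loses a logarithm. Is there a geometric condition for $L_p(X)<\infty$ that covers both finite trees and ultrametric spaces?
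\item The conditions in Theorems \ref{T:connected} and \ref{T:graphs} do not involve $p$. Is the finiteness of $L_p(X)$ independent of $p\in(1,\infty)$ for every metric space?
\item The first bound in Theorem \ref{T:polygon}(iii) has the optimal power of $M_p(X)$, and the second has the optimal power of $\log2\Phi$. Does $L_p(X)^p\le C_pM_p(X)\log2\Phi$ always hold?
\end{itemize}

\end{document}
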